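# Two Labels Suffice: Exact Regions of Convergence and Uniqueness for Multi-Label Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a conditional random field is the last layer of a network, its marginal estimator must behave well for every bias the network can produce. This paper determines exactly which regularisation weights guarantee this, for any number of labels, among guarantees that hold on a graph together with its covers. For loopy belief propagation, we compute the exact worst-case message error after $n$ iterations. We also show that the fixed point is always unique if and only if an explicit second-order cone program is feasible. A similar program characterises the convergence of mean-field iteration. In each case, the worst bias leaves only two labels available at each vertex. For hierarchical labels, the results give a one-line test at each vertex, which is necessary and sufficient on periodic lattices with translation-invariant weights. Uniqueness and uniform convergence have different thresholds already for a three-label Potts model.

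## I. Introduction

Probabilistic graphical models allow a segmentation network to express that neighbouring pixels tend to have related labels. A pairwise conditional random field (CRF) on a graph $G=(V,E)$ assigns to a labelling $u$ the probability

$$P[u]\propto\exp\Big(\sum_{x\in V}h_x(u_x)-\sum_{xy\in E}d_{xy}(u_x,u_y)\Big),$$

where the $h_x$ are *bias terms* and the $d_{xy}$ are *regularisation terms*. An estimator of its marginals, such as mean-field iteration (MFI) or loopy belief propagation (LBP), can then replace the final softmax of the network [1], [2].

Baxter [1] makes such layers convergent and differentiable by leaving the biases free and imposing local bounds on the regularisation. In his hierarchical model, each edge has a separate weight for each node of a tree of labels. Two edges at the same pixel can therefore regularise entirely different distinctions between labels. Should they count against the same limit? More precisely, what is the largest set of weights that a local test could certify?

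The standard conditions for LBP [3]–[7] cannot answer this, because they first summarise each edge by a single strength. Mooij and Kappen [6] insert these strengths into a non-backtracking matrix and require its spectral radius to be less than one. Their condition is sharp for binary ferromagnets and sufficient for any alphabet. Watanabe and Fukumizu [7] obtain a spectral condition for uniqueness from the Hessian of the Bethe free energy. Recent work on convexity and on the set of fixed points concerns binary models [8], [9]. Exact criteria are known for Gaussian models, where walk-summability is equivalent to positive definiteness on all graph covers [10]; see [11] for uniqueness and for block models. We know of no such characterisation for discrete models with more than two labels.

### A. Contributions

A test computed by passing messages about the weights gives the same verdict on a graph and on its covers. This is true of the bounds in [1] and of the spectral condition in [6]. We find the best possible tests with this property, for arbitrary finite pairwise terms:

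- Theorem II.2 gives the exact worst-case error of parallel LBP after every number of iterations, and hence the exact region of uniform convergence.
- Theorem II.5, the main result, gives the exact region in which LBP has a unique fixed point.
- Theorem II.6 gives the exact region of convergence of MFI.

For hierarchical models, it follows that the algorithms converge for every bias if, at each vertex $x$ and for each two labels $a,a'$,

$$\text{LBP: }\sum_{y\in\mathcal N(x)}\big(1-e^{-d_{xy}(a,a')}\big)\le2,\qquad\quad\text{MFI: }\sum_{y\in\mathcal N(x)}d_{xy}(a,a')\le2.\tag{1}$$

Each pair of labels thus has its own limit. Section III shows that the gain over conditions based on one strength per edge is unbounded.

## II. Convergent and single-valued marginal estimation for every bias

Let $G$ be a finite simple graph of maximum degree $\Delta$. Let $\mathcal L$ be a set of $q\ge2$ labels and $\mathcal P$ the closed simplex of distributions on it. The terms $d_{xy}(a,b)=d_{yx}(b,a)$ are arbitrary real numbers unless stated otherwise.

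In the hierarchical model of [1], the labels are the leaves of a rooted tree whose nodes $P$ carry weights $\psi_P(e)\ge0$. The term $d_e(a,b)$ is the sum of $\psi_P(e)$ over the nodes that lie at or above exactly one of $a$ and $b$. It is a pseudometric. The Potts model is the case in which only leaves carry weight.

Messages and biases are functions on $\mathcal L$ modulo constants, and $\operatorname{osc}f=\max f-\min f$. Products and exponentials of functions are pointwise. For non-zero $r\ge0$, put

$$M_{y\to x}(r)(a)=\ln\sum_b r(b)e^{-d_{xy}(a,b)}.$$

Parallel LBP and its marginal estimates are

$$R^{n+1}_{y\to x}=M_{y\to x}\Big(\exp\Big(h_y+\sum_{z\in\mathcal N(y)\setminus x}R^n_{z\to y}\Big)\Big),\qquad m_x=\operatorname{softmax}\Big(h_x+\sum_{y\in\mathcal N(x)}R_{y\to x}\Big).$$

The update has bounded range, so a fixed point exists by Brouwer's theorem.

A *cover* of $G$ replaces each vertex by the same finite number of copies, and each edge by a perfect matching between the copies of its ends. Edges keep their regularisation terms, while the biases on a cover are arbitrary. We use the standard fact that every finite graph has covers of arbitrarily large girth. We ask two questions, each over all covers and all biases:

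- Does a fixed number of iterations achieve a prescribed accuracy?
- Is the fixed point unique, so that the layer is a function of its input?

A *pair* is an ordered pair $p=(a,a')$ of distinct labels. Write $\delta_p=\mathbf 1_a-\mathbf 1_{a'}$ and $f[p]=f(a)-f(a')$. Restricting $x$ to $p$ and $y$ to $p'=(b,b')$ leaves an Ising edge, with coupling and strength

$$J_{xy}(p,p')=\tfrac14\big(d_{xy}(a,b')+d_{xy}(a',b)-d_{xy}(a,b)-d_{xy}(a',b')\big),\qquad\tau_{xy}(p,p')=\tanh|J_{xy}(p,p')|.$$

Let $\tau_*<1$ be the largest of these strengths.

The following lemma refines the error contraction bound of Ihler, Fisher and Willsky [5] so that it keeps track of pairs. Its extreme-point argument is the one Ordentlich and Polyanskiy [12] use for strong data processing constants.

**Lemma II.1.** *Fix an edge and omit its subscripts. For every non-zero $r\ge0$, function $f$ and pair $p$,*

$$\big|M(re^f)[p]-M(r)[p]\big|\le\max_{p'}4\operatorname{artanh}\Big(\tau(p,p')\tanh\frac{|f[p']|}4\Big)\le\max_{p'}\tau(p,p')\,|f[p']|,\tag{2}$$

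*where $p'$ ranges over the pairs in the support of $r$, and an empty maximum is zero. For each $p'$, the corresponding term in the middle is attained by some $r$ supported on $p'$. If $K$ is the stochastic matrix with rows $K(a,\cdot)\propto re^{-d(a,\cdot)}$, then*

$$\delta_pK\in\operatorname{conv}\{\tau(p,p')\,\delta_{p'}:p'\text{ a pair}\}.\tag{3}$$

*Proof:* Put $u=re^{-d(a',\cdot)}$ and $g=d(a',\cdot)-d(a,\cdot)$, so that $g[p']=4J(p,p')$. The difference in (2) is

$$\ln\frac{\langle u,e^{f+g}\rangle}{\langle u,e^g\rangle}-\ln\gamma,\qquad\gamma=\frac{\langle u,e^f\rangle}{\langle u,1\rangle}.$$

The extreme rays of the cone $\{u'\ge0:\langle u',e^f-\gamma\rangle=0\}$ are supported on at most two labels. Write $u$ as a sum of such vectors. They all have the same value of $\gamma$, and the first ratio for $u$ is a weighted mean of their first ratios. A single label gives difference zero, so it suffices to treat $u$ supported on a pair $p'=(b,b')$.

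With $A=f[p']$, $B=g[p']$ and $\omega=\ln(u(b)/u(b'))+(A+B)/2$, the difference equals

$$\ln\frac{\cosh\omega+\cosh\frac{A+B}2}{\cosh\omega+\cosh\frac{A-B}2}.$$

Its modulus is largest at $\omega=0$, where it equals $4\operatorname{artanh}(\tanh\frac{|A|}4\tanh\frac{|B|}4)$. The second inequality in (2) follows from

$$\operatorname{artanh}(\tau\tanh s)<\tau s\qquad(s>0,\ 0<\tau<1),\tag{4}$$

which is seen by differentiating in $s$. Finally, replacing $f$ by $\epsilon f$ and letting $\epsilon\to0$ gives $\langle\delta_pK,f\rangle\le\max_{p'}\tau(p,p')\langle\delta_{p'},f\rangle$ for every $f$. This is (3). ∎

### A. Parallel Loopy Belief Propagation

#### 1) Worst-case error

On non-negative arrays $w=(w_{y\to x}(p))$, indexed by directed edges of $G$ and pairs, define

$$(Tw)_{y\to x}(p)=\max_{p'}\ \tau_{xy}(p,p')\sum_{z\in\mathcal N(y)\setminus x}w_{z\to y}(p'),$$

$$(\Gamma w)_{y\to x}(p)=\max_{p'}\ \operatorname{artanh}\Big(\tau_{xy}(p,p')\tanh\sum_{z\in\mathcal N(y)\setminus x}w_{z\to y}(p')\Big).$$

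Put $W^0=\infty$ and $W^{n+1}=\Gamma W^n$, with $\tanh\infty=1$ and empty sums equal to zero. The map $T$ is monotone, positively homogeneous and subadditive. By submultiplicativity, the limit

$$\lambda=\lim_n\|T^n\mathbf 1\|_\infty^{1/n}$$

exists. Replacing $\tau_{xy}(p,p')$ by its maximum over $p,p'$ gives the matrix of [6], so $\lambda$ is at most the spectral radius of that matrix.

**Theorem II.2.**

*(a) Let $R^n$ and $\hat R^n$ be two runs of parallel LBP with the same bias. The supremum of $|(R^n-\hat R^n)[p]|$ on a copy of $y\to x$, over all covers, biases and initialisations, is exactly $4W^n_{y\to x}(p)$.*

*(b) $W^n\to0$ if and only if $\lambda\le1$. In that case LBP converges to a unique fixed point for every bias on every cover, and $\|W^n\|_\infty^{1/n}\to\lambda$.*

*(c) $\lambda<1$ if and only if the linear system $w>0$, $Tw<w$ is feasible. The fixed point is then analytic in $(h,d)$. The Jacobian $B$ of the update satisfies $\|B^n\|\le\|T^n\mathbf 1\|_\infty$ in the maximum-oscillation norm, so the backward-pass series of [1] converges geometrically.*

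*Proof:* (a) The upper bound follows from (2) by induction.

For the lower bound, take a cover of girth greater than $2n+5$. The message $R^n_{y\to x}$ depends only on the biases and initial messages in a tree hanging from $y$. We show by induction that these data can bring the difference arbitrarily close to $4W^n_{y\to x}(p)$. At $n=0$ the difference is unrestricted.

For the inductive step, let $p'$ attain the maximum in $\Gamma$. The subtrees at the neighbours $z\ne x$ of $y$ are disjoint. In each, choose data for which $(R^{n-1}-\hat R^{n-1})_{z\to y}[p']$ approaches $+4W^{n-1}_{z\to y}(p')$, exchanging the two initialisations in that subtree if the sign is wrong. These messages do not depend on $h_y$. We may therefore choose $h_y$ so that $r=\exp(h_y+\sum_{z\ne x}\hat R^{n-1}_{z\to y})$ approaches the maximiser in Lemma II.1.

(b) The sequence $W^n$ decreases to a finite fixed point $W$ of $\Gamma$. If $W\ne0$, then (4) gives $TW\ge\gamma W$ for some $\gamma>1$, so $\lambda>1$.

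If $W=0$, then for each $0<\gamma<1$ we eventually have $\gamma TW^n\le W^{n+1}\le TW^n$. The arrays $W^n$ and $T^n\mathbf 1$ have the same zero entries. Hence $C^{-1}\gamma^nT^n\mathbf 1\le W^n\le CT^n\mathbf 1$ for some $C$ and all large $n$. It follows that $\|W^n\|_\infty^{1/n}\to\lambda$, and so $\lambda\le1$. Convergence and uniqueness follow from (a) by starting one run at a fixed point.

(c) If $\lambda<1$, then $w=\sum_nT^n\mathbf 1$ satisfies $Tw\le w-\mathbf 1$. The converse follows from monotonicity. By (3), the array of values $|(Bf)_{y\to x}[p]|$ is at most $T$ applied to the array of values $|f_{y\to x}[p]|$. This bounds $B^n$, and the implicit function theorem gives analyticity. ∎

**Corollary II.3.** *Suppose that every $d_e$ is a pseudometric, and let*

$$\sigma=\max_{x,p}\ \frac12\sum_{y\in\mathcal N(x)}\big(1-e^{-d_{xy}(p)}\big).$$

*If $\sigma\le1$, then $\lambda\le\sigma$.*

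*Proof:* Put $w_{y\to x}(p)=\frac12(1-e^{-d_{xy}(p)})$, and on a fixed edge write $c=w(p)$ and $c'=w(p')$. The triangle inequality gives $2|J(p,p')|\le\min\{d(p),d(p')\}$, that is,

$$\tau(p,p')\le\min\Big\{\frac c{1-c},\frac{c'}{1-c'}\Big\}.$$

Using the first bound when $c\le c'$ and the second otherwise, we get $\tau(p,p')(1-c')\le c$. Also $\sum_{z\ne x}w_{z\to y}(p')\le\sigma-c'\le\sigma(1-c')$. Thus $Tw\le\sigma w$. Since $T\mathbf 1\le2\Delta w$, the result follows. ∎

#### 2) Uniqueness of the fixed point

The worst case in Theorem II.2 chooses the pair at $y$ according to the neighbour for which the message is intended. A fixed point sends messages in all directions at once, and this leads to a different threshold.

We use the marginal estimates as coordinates. For $m_x,m_y\in\mathcal P$, consider

$$S_{y\to x}=M_{y\to x}(m_ye^{-S_{x\to y}}),\qquad S_{x\to y}=M_{x\to y}(m_xe^{-S_{y\to x}}).\tag{5}$$

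By (2), the right-hand side is a $\tau_*$-contraction in oscillation. So (5) has a unique solution $S(m)$. By the implicit function theorem, it is analytic in $(m_x,m_y,d)$, including at the boundary of $\mathcal P\times\mathcal P$.

Let $K_{xy}$ be the stochastic matrix with rows $K_{xy}(a,\cdot)\propto m_ye^{-S_{x\to y}-d_{xy}(a,\cdot)}$. Equation (5) gives

$$m_x(a)K_{xy}(a,b)=m_y(b)K_{yx}(b,a)=\frac1{Z_{xy}}m_x(a)m_y(b)e^{-S_{y\to x}(a)-S_{x\to y}(b)-d_{xy}(a,b)},\tag{6}$$

where $Z_{xy}$ normalises the table. The fixed points of LBP with bias $h$ correspond bijectively, through $R=S(m)$, to the positive solutions of

$$H_x(m):=\ln m_x-\sum_{y\in\mathcal N(x)}S_{y\to x}(m)=h_x.$$

The map $H$ is the gradient of

$$F(m)=\sum_x\langle m_x,\ln m_x\rangle-\sum_{xy}\big(\langle m_x,S_{y\to x}\rangle+\langle m_y,S_{x\to y}\rangle+\ln Z_{xy}\big).$$

Indeed, by (6) each bracket is stationary in $S$, and its partial derivative in $m_x$ is $S_{y\to x}+1$. The function $F$ is the Bethe free energy [13] with the edge marginals eliminated, as in [14].

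**Lemma II.4.** *On a given graph, LBP has a unique fixed point for every bias if and only if $F$ is convex. In that case, for every vertex set $U$, all pairs $p_x$ and all real $s_x$,*

$$\sum_{x\in U}s_x^2+\sum_{xy\subseteq U}\frac{t_{xy}^2(s_x^2+s_y^2)-2t_{xy}s_xs_y}{1-t_{xy}^2}\ge0,\qquad t_{xy}=\tanh J_{xy}(p_x,p_y),\tag{7}$$

*where the second sum is over the edges inside $U$.*

*Proof:* The function $F-\langle h,\cdot\rangle$ attains its minimum at a positive point, because the entropy has infinite slope at the boundary and the other terms are smooth. If fixed points are unique, every positive $m$ is therefore the minimiser for $h=H(m)$. So $F$ lies above all its tangent planes and is convex.

Conversely, suppose that $F$ is convex and $H(m)=H(m')$ with $m\ne m'$. Then $H$ is constant on the segment between them. By analyticity, it stays constant along that line up to the boundary. This is impossible, since $H$ is unbounded there.

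To prove (7), note that convexity extends to the closed domain by continuity. Outside $U$, let $m_x$ be a fixed point mass. In $U$, let $m_x$ be the uniform distribution on $p_x$ plus $\epsilon s_x\delta_{p_x}/2$. We differentiate $F$ twice at $\epsilon=0$.

The entropy at $x\in U$ contributes $s_x^2$. An edge with an end outside $U$ contributes zero, since a point mass sends a fixed message. On an edge inside $U$, the table (6) has uniform marginals and cross-ratio $e^{4J}$, so $\delta_{p_x}K_{xy}=t\delta_{p_y}$. Put $\alpha=\frac12\dot S_{y\to x}[p_x]$ and $\alpha'=\frac12\dot S_{x\to y}[p_y]$. Differentiating (5) gives $\alpha=t(s_y-\alpha')$ and $\alpha'=t(s_x-\alpha)$. The contribution of the edge is $-s_x\alpha-s_y\alpha'$, which is the term in (7). ∎

The form (7) is the familiar Bethe Hessian of a zero-field Ising model [7], [9]. The main theorem says that, over all covers, these binary forms are the only obstruction to uniqueness.

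Call numbers $c_{xy}(p)\ge0$, one for each directed edge of $G$ and each pair, a *budget* if

$$\sum_{y\in\mathcal N(x)}c_{xy}(p)\le1,\qquad c_{xy}(p)\,c_{yx}(p')\ge\tau_{xy}(p,p')^2\big(1-c_{xy}(p)\big)\big(1-c_{yx}(p')\big)\tag{8}$$

for all vertices, edges and pairs. A budget is *strict* if all the inequalities in (8) are strict. Sharing the entropy of a vertex among its edges goes back to Heskes [4]; see also [8]. Here the shares depend on the pair.

The second inequality in (8) is equivalent to

$$\begin{pmatrix}\tau^2+(1-\tau^2)c_{xy}(p)&\tau\\ \tau&\tau^2+(1-\tau^2)c_{yx}(p')\end{pmatrix}\succeq0.\tag{9}$$

Finding a budget is therefore a second-order cone program with $O(|E|q^4)$ constraints.

**Theorem II.5.** *The following are equivalent.*

1. *LBP has a unique fixed point for every bias on every cover of $G$.*
2. *Inequality (7) holds on every cover of $G$, for all choices of $U$, $p_x$ and $s_x$.*
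3. *A budget exists.*

*If a strict budget exists, the marginal estimates are analytic in $(h,d)$. They are then Lipschitz in $h$, in the Euclidean norm, with one constant for all covers.*

*Proof:* Lemma II.4 gives $1\Rightarrow2$, and Appendix A gives $2\Rightarrow3$. Appendix B proves uniqueness and the last two assertions for a strict budget. Appendix C extends uniqueness to every budget. ∎

### B. Mean-Field Iteration

Parallel MFI updates $m_x\leftarrow\operatorname{softmax}(h_x-\sum_yd_{xy}m_y)$, where $d_{xy}$ acts as a matrix.

**Theorem II.6.** *The following are equivalent.*

1. *For every bias on every cover, MFI converges from every initialisation to a unique fixed point.*
2. *For every bias on every cover, MFI has a unique fixed point.*
3. *There are $c_{xy}(p)\ge0$ with $\sum_yc_{xy}(p)\le1$ and $c_{xy}(p)\,c_{yx}(p')\ge J_{xy}(p,p')^2$.*

*Proof:* Clearly $1\Rightarrow2$. The fixed points are the stationary points of

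$$\sum_x\langle m_x,\ln m_x-h_x\rangle+\sum_{xy}\langle m_x,d_{xy}m_y\rangle.$$

As in Lemma II.4, uniqueness for every bias makes this function convex, and the same second derivative gives

$$\sum_{x\in U}s_x^2-2\sum_{xy\subseteq U}J_{xy}(p_x,p_y)s_xs_y\ge0.\tag{10}$$

Lemma A.1 now gives $2\Rightarrow3$.

Assume 3. For two estimates $m,\hat m$, put $s_y=\|m_y-\hat m_y\|_1$ and write $m_y-\hat m_y=\frac{s_y}2\mathbf E\,\delta_{p_y}$ for a random pair $p_y$. Let $f_x$ be the difference of the two softmax arguments at $x$. Choose $p_x^*$ with $f_x[p_x^*]=\operatorname{osc}f_x=:2u_x$. Then $u_x=\sum_ys_y\,\mathbf EJ_{xy}(p^*_x,p_y)$, so

$$\sum_xu_x^2\le\frac12\mathbf E\sum_x\sum_{y\in\mathcal N(x)}\big(c_{xy}(p_x^*)u_x^2+c_{yx}(p_y)s_y^2\big)\le\frac12\sum_xu_x^2+\frac12\sum_ys_y^2.$$

Apply (3) to a matrix that has the two updated estimates at $x$ as rows. Their $\ell_1$ distance is at most $2\tanh(u_x/2)$, which is less than $u_x$ unless $u_x=0$. Thus the update strictly decreases the distance $(\sum_ys_y^2)^{1/2}$ between distinct estimates. A map of a compact metric space that strictly decreases distances has a unique fixed point, which attracts every orbit [15]. ∎

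For pseudometrics, $J(p,p')^2\le d(p)d(p')/4$. Taking $c_{xy}(p)=d_{xy}(p)/2$ proves the MFI test in (1). For any model, $J^2\ge\tau^2$, so the region of convergence of MFI lies inside the region of uniqueness of LBP.

### C. Tightness of the Bounds

For stationary weights, covers are not needed.

**Corollary II.7.** *Let every $d_e$ be a pseudometric, $U$ a set of vertices of $G$, and $p$ a pair.*

- *If $\sum_{e\subseteq U}(1-e^{-d_e(p)})>|U|$, then some bias on $G$ gives LBP several fixed points.*
- *If $\sum_{e\subseteq U}d_e(p)>|U|$, then some bias on $G$ gives MFI several fixed points.*

*On a periodic lattice with translation-invariant weights, each test in (1) is therefore necessary and sufficient for its algorithm to converge to a unique fixed point for every bias.*

*Proof:* Take $p_x=p$ and $s_x=1$ in (7) and (10). Then $J_e=d_e(p)/2$, and the edge terms are $-(1-e^{-d_e(p)})$ and $-d_e(p)$ respectively. On a periodic lattice, a test that fails at one vertex fails at all of them, so we can take $U=V$. ∎

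This applies to any neighbourhood, anisotropy and label hierarchy.

## III. Two synthetic Potts models

Both models below are defined on a periodic 4-connected grid with even side lengths of at least four. For a Potts model,

$$J_e(p,p')=\frac12\sum_{a\in\mathcal L}\psi_a(e)\,\delta_p(a)\,\delta_{p'}(a).$$

### A. Convergence at Every Strength

Colour the edges with four labels so that the four edges at each vertex have different colours. Give each edge weight $\beta$ on its own colour and zero on the other labels. A pair is then separated by only two edges at each vertex, so Corollary II.3 gives

$$\lambda\le1-e^{-\beta}<1\qquad\text{for every }\beta.$$

This resembles the known convergence of LBP for matching problems [16]. The condition of [6] requires $\beta<\ln2$, and the multi-label bound of [1] requires $\beta<2\ln(7/5)$.

More generally, consider any bias-independent condition that sees each edge only through a strength invariant under permutations of the labels. It cannot distinguish this model from the one in which all edges have the same colour. By Corollary II.7, it must therefore reject every $\beta>\ln2$.

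### B. Uniqueness Without Uniform Convergence

Use the labels $\{0,1,2\}$. Let $X_1$ contain the vertices with both coordinates even, $X_2$ those with both odd, and $Y$ the rest. Each vertex of $Y$ has two neighbours in each $X_i$. On an edge between $X_i$ and $Y$, give the labels $0$ and $i$ weight $\beta=\ln(11/7)$, and give the third label weight zero.

On such an edge, $\tau=t_1:=\tanh\beta=36/85$ if both pairs consist of $0$ and $i$. Otherwise $\tau\le t_2:=\tanh(\beta/2)=2/9$, with equality when both pairs contain $0$.

For $x\in X_i$ and $y\in Y$, put $c_{xy}(p)=0.249$. Put $c_{yx}(p)=0.36$ if $p$ consists of $0$ and $i$, and $c_{yx}(p)=0.135$ otherwise. The vertex sums are at most $0.996$, and

$$\frac{0.249}{0.751}\cdot\frac{0.36}{0.64}>0.186>t_1^2,\qquad\frac{0.249}{0.751}\cdot\frac{0.135}{0.865}>0.051>t_2^2.$$

This is a strict budget.

On the other hand, let $w_{y\to x}(p)=1$ when $x\in X_i$ and $p$ consists of $0$ and $i$, and let $w$ vanish elsewhere. Keeping the same pair in both applications of $T$ gives

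$$T^2w\ge3t_1(t_1+2t_2)\,w\ge1.1\,w,$$

so $\lambda>1$.

The layer is therefore single-valued, analytic and uniformly Lipschitz on all covers, yet its worst-case error after $n$ iterations does not tend to zero. This needs three labels. With two, $T$ reduces to a matrix, and inequality (11) below shows that a strict budget forces $\lambda<1$.

## IV. Discussion

The limit on regularisation belongs to a vertex together with a pair of labels. A network can spend it separately on different distinctions between labels, which a cap on each edge does not allow. The tests in (1) take $O(q^2)$ operations per edge once the distances are known, and can be evaluated at all vertices in parallel.

### A. Limitations

Outside the stationary case of Corollary II.7, necessity refers to $G$ together with its covers. A particular graph may behave better than its covers. The results also assume finite regularisation terms and unrestricted biases, and no learning experiments were performed.

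### B. Future Work

When a budget exists but $\lambda>1$, the fixed point is the unique minimiser of the convex function $F-\langle h,\cdot\rangle$. We have not determined whether undamped parallel LBP always reaches it, given a number of iterations that may depend on the cover and the bias.

## V. Conclusions

For arbitrary pairwise CRFs, two-label restrictions determine the worst-case error of LBP, the uniqueness of its fixed point and the convergence of MFI, over all biases and covers. Each is described by an explicit recursion or convex program on the original graph. For hierarchical labels these give the local tests (1), which are exact for stationary weights.

## References

[1] J. S. H. Baxter, "DeepFlow: Two convergent differentiable approaches for pairwise conditional random fields," arXiv:2610.16546, 2026.

[2] S. Zheng *et al.*, "Conditional random fields as recurrent neural networks," in *Proc. ICCV*, 2015.

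[3] S. Tatikonda and M. I. Jordan, "Loopy belief propagation and Gibbs measures," in *Proc. UAI*, 2002.

[4] T. Heskes, "On the uniqueness of loopy belief propagation fixed points," *Neural Computation*, vol. 16, 2004.

[5] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," *J. Mach. Learn. Res.*, vol. 6, 2005.

[6] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

[8] H. Leisenberger, C. Knoll, and F. Pernkopf, "On the convexity and reliability of the Bethe free energy approximation," arXiv:2405.15514, 2024.

[9] Y. Watanabe, "Binary belief propagation fixed points: Finiteness, rigidity, and topological complexity," arXiv:2611.11713, 2026.

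[10] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[11] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[12] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," arXiv:2010.01987, 2020.

[13] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] M. Welling and Y. W. Teh, "Belief optimization for binary networks: A stable alternative to loopy belief propagation," in *Proc. UAI*, 2001.

[15] M. Edelstein, "On fixed and periodic points under contractive mappings," *J. London Math. Soc.*, vol. 37, 1962.

[16] J. L. Williams and R. A. Lau, "Approximate evaluation of marginal association probabilities with belief propagation," arXiv:1209.6299, 2012.

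[17] P. O. Vontobel, "Counting in graph covers: A combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[18] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: Fast mixing in high-temperature Ising models," *Probab. Theory Relat. Fields*, vol. 182, 2022.

[19] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. FOCS*, 2022.

## Appendix A. Supplement for Theorems II.5 and II.6 (From Covers to Budgets)

**Lemma A.1.** *Let $Q_{xy}^{p,p'}(s,s')=Q_{yx}^{p',p}(s',s)$ be real quadratic forms. Suppose that on every cover, for all vertex sets $U$, pairs $p_x$ and real $s_x$,*

$$\sum_{x\in U}s_x^2+\sum_{xy\subseteq U}Q_{xy}^{p_x,p_y}(s_x,s_y)\ge0.$$

*Then there are $c_{xy}(p)\ge0$ with $\sum_yc_{xy}(p)\le1$ such that every form $c_{xy}(p)s^2+c_{yx}(p')s'^2+Q_{xy}^{p,p'}(s,s')$ is positive semidefinite.*

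*Proof:* Let $A_N=\{\pm e^{j/N}:1\le j\le N^2\}$. A *mark* is either $(p,s)$ with $s\in A_N$, or a symbol $*$ meaning "outside $U$". Give marks the vertex cost $\theta_x=s^2$ and the edge cost $\theta_{xy}=Q_{xy}^{p,p'}(s,s')$. Every cost involving $*$ is zero.

Minimise the expected total cost over distributions of marks on the vertices and edges of $G$ with consistent marginals. This linear program has a rational optimal point. As in [17], a rational point is realised by a marked cover: mark the copies of each vertex in the prescribed proportions, and match them according to the edge distributions. The optimum is therefore non-negative. It equals zero, since every vertex can be marked $*$.

Linear programming duality gives functions $\phi_{xy}$ of the mark at $x$ such that the minima of

$$\theta_x-\sum_y\phi_{xy}\quad(x\in V),\qquad\theta_{xy}+\phi_{xy}+\phi_{yx}\quad(xy\in E)$$

add up to zero. Their values at $*$ also add up to zero, so each is minimised there. Subtract constants so that $\phi_{xy}(*)=0$. All the displayed functions are now non-negative. In particular $\sum_y\phi_{xy}(p,s)\le s^2$, and marking $y$ with $*$ gives $\phi_{xy}\ge0$.

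Let $c^N_{xy}(p)$ be the average of $\phi_{xy}(p,s)/s^2\in[0,1]$ over $s\in A_N$. These numbers satisfy the vertex constraints. Fix a real $\gamma\ne0$, and choose $\gamma_N=\pm e^{l/N}\to\gamma$ with integers $l=O(N)$. For all but a fraction $O(1/N)$ of the $s\in A_N$, we have $\gamma_Ns\in A_N$. Divide the edge inequality at $(s,\gamma_Ns)$ by $s^2$ and average, to get

$$c^N_{xy}(p)+\gamma_N^2c^N_{yx}(p')+Q_{xy}^{p,p'}(1,\gamma_N)\ge-O(1/N).$$

Any subsequential limit of $c^N$ has the required properties. ∎

For the forms in (7), the conclusion is (9). For those in (10), it is $c_{xy}(p)c_{yx}(p')\ge J_{xy}(p,p')^2$.

## Appendix B. Supplement for Theorem II.5 (Strict Budgets)

We first prove a stability inequality for estimates supported on two labels. We then show that, on a cover of large girth, the worst violation of that inequality is nearly supported on two labels. The second part uses random tilts that preserve linear constraints, an idea from localisation schemes for probability measures [18], [19]. LBP estimates need not come from a global measure, so we apply the tilt on a ball and control the error at its boundary.

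Fix a strict budget. All its entries lie in $(0,1)$. Put $\kappa=c/(1-c)$ and choose $0<\mu<1$ such that

$$\tau_{xy}(p,p')^2\le\mu^2\kappa_{xy}(p)\kappa_{yx}(p')$$

for all edges and pairs. At a fixed vertex and pair, index $c$ and $\kappa$ by the neighbours. Cauchy–Schwarz gives, for real $\alpha_z$,

$$\sum_y\kappa_y\Big(\sum_{z\ne y}\alpha_z\Big)^2\le\sum_yc_y\sum_{z\ne y}\frac{\alpha_z^2}{c_z}\le\sum_z\frac{\alpha_z^2}{\kappa_z}.\tag{11}$$

Taking $\alpha$ to be the indicator of one neighbour $z$ gives

$$\kappa_z\sum_{y\ne z}\kappa_y\le1.\tag{12}$$

Below, $|\cdot|$ is the Euclidean norm, applied to the mean-zero representative of a function modulo constants. Constants $C$ depend only on $G$, $d$ and the budget.

A *state* on a cover consists of $m_x\in\mathcal P$ and a function $g_x$ modulo constants at each vertex. It determines

$$\hat m_x=\frac{m_xe^{g_x}}{\langle m_x,e^{g_x}\rangle},\qquad D_{y\to x}=S_{y\to x}(\hat m)-S_{y\to x}(m),\qquad\rho_x=g_x-\sum_{y\in\mathcal N(x)}D_{y\to x}.$$

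The $D_{y\to x}$ are uniformly bounded. We will find $C_0\ge1$ such that every state on every cover satisfies

$$\Lambda:=\sum_x\big(|\hat m_x-m_x|^2-C_0|\rho_x|^2\big)\le0.\tag{13}$$

For positive $m$ we have $\rho=H(\hat m)-H(m)$. So (13) shows that $H$ is injective, with a Lipschitz inverse and an invertible derivative. With the implicit function theorem, this gives all the assertions about strict budgets.

**Step 1: Two-label states.** Suppose that each $m_x$ is supported in a pair $p_x$, and put $\alpha_{y\to x}=|D_{y\to x}[p_x]|$. Apply (2) with $r=m_ye^{-S_{x\to y}(m)}$ and

$$f=g_y-D_{x\to y}=\rho_y+\sum_{z\ne x}D_{z\to y}.$$

This gives

$$\frac{\alpha_{y\to x}}{\sqrt{\kappa_{xy}(p_x)}}\le\mu\sqrt{\kappa_{yx}(p_y)}\Big(|\rho_y[p_y]|+\sum_{z\ne x}\alpha_{z\to y}\Big).$$

Let $N^2=\sum\alpha_{y\to x}^2/\kappa_{xy}(p_x)$, summed over directed edges. By (11) and the triangle inequality,

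$$N\le\mu N+C\Big(\sum_y|\rho_y|^2\Big)^{1/2}.$$

Also $|\hat m_x-m_x|\le|g_x[p_x]|\le|\rho_x[p_x]|+\sum_y\alpha_{y\to x}$. Hence (13) holds for these states with some $C_0$, which we now fix. We may assume from here on that $q\ge3$.

**Step 2: An extremal state.** Fix $0<\eta\le1$ and $k\ge1$. On a cover of girth greater than $2k+3$, choose a state that maximises

$$\Lambda_\eta=\Lambda+\eta\sum_x|m_x|^2.$$

A maximiser exists because $\Lambda_\eta\to-\infty$ as $g\to\infty$.

Let $x$ be a vertex at which $\ell=|\rho_x|$ is largest. Replacing $g_x$ by zero makes $|\rho_x|\le C$ and changes each neighbouring $\rho_y$ by at most $C$. It therefore increases $\Lambda_\eta$ by at least $C_0\ell^2-C(\ell+1)$. Maximality gives $\ell\le C$. Thus all $\rho_x$ and $g_x$ are bounded, independently of the cover, $k$ and $\eta$.

**Step 3: Splitting the state.** Fix a vertex $o$ and a vector $\zeta\in\mathbb R^{\mathcal L}$ with

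$$\|\zeta\|_\infty\le\tfrac12,\qquad\langle m_o,\zeta\rangle=\langle\hat m_o,\zeta\rangle=0.\tag{14}$$

The vertices within distance $k+1$ of $o$ induce a tree, which we root at $o$. Put $\zeta_o=\zeta$. For $y$ of depth at most $k$ with parent $x$, put $\zeta_y=K_{yx}\zeta_x$. Put $\zeta_y=0$ elsewhere, and let $v_y=m_y\zeta_y$.

Then $\|\zeta_y\|_\infty\le\frac12$. By (6), $v_y=v_xK_{xy}$ down to depth $k$, so every $v_y$ sums to zero. Define $\hat\zeta_y$ and $\hat v_y$ in the same way from $\hat m$, starting from the same $\zeta$. Consider the two states

$$m_y^\pm=m_y\pm v_y,\qquad g_y^\pm=g_y+\ln(1\pm\hat\zeta_y)-\ln(1\pm\zeta_y).$$

They satisfy $\hat m_y^\pm=\hat m_y\pm\hat v_y$.

If $y$ has depth at most $k$ and parent $x$, substitution into (5) shows that

$$S_{y\to x}(m^\pm)=S_{y\to x}(m),\qquad S_{x\to y}(m^\pm)=S_{x\to y}(m)+\ln(1\pm\zeta_y),$$

and likewise with hats. The change in $g_y$ therefore cancels the change in $D_{x\to y}$, while $g_o$ does not change. So $\rho$ changes only through the edges between depths $k$ and $k+1$.

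On such an edge, with $x$ at depth $k$, smoothness of $S$ gives

$$S(m^\pm)-S(m)=\pm b+O(|v_x|^2),\qquad|b|\le C|v_x|,$$

and likewise with hats. The first-order terms cancel when we average over the sign. Since $\rho$ and the degrees are bounded,

$$\frac12\sum_\pm\sum_x|\rho_x^\pm|^2\le\sum_x|\rho_x|^2+C\sum_{\operatorname{depth}(x)=k}\big(|v_x|^2+|\hat v_x|^2\big).\tag{15}$$

**Step 4: The boundary term.** For a child $y$ of $x$ and $j\ge1$, let $\Theta^j_{xy}(v)$ be the sum of $|vK_{xy}\cdots|^2$ over the downward paths of length $j$ that begin with $xy$. Here the matrices are multiplied along the path. This is a positive semidefinite quadratic form in $v$. By convexity and (3),

$$\Theta^{j+1}_{xy}(\delta_p)=\sum_{z\ne x}\Theta^j_{yz}(\delta_pK_{xy})\le\max_{p'}\tau_{xy}(p,p')^2\sum_{z\ne x}\Theta^j_{yz}(\delta_{p'}).$$

Since $\Theta^1_{xy}(\delta_p)\le2$, induction with (12) gives $\Theta^j_{xy}(\delta_p)\le C\mu^{2j}\kappa_{xy}(p)$. The same holds with hats. Both $v_o$ and $\hat v_o$ lie in the convex hull of the $\delta_p$, so the last sum in (15) is at most $C\mu^{2k}$.

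Averaging over the sign does not decrease $\sum_x|\hat m_x-m_x|^2$, by convexity. It increases $\sum_x|m_x|^2$ by at least $|v_o|^2$. Since the state is a maximiser,

$$\eta\,|m_o\zeta|^2\le C\mu^{2k}.\tag{16}$$

**Step 5: Rounding.** There are only two linear equations in (14). They have a solution with $\|\zeta\|_\infty=\frac12$ that is supported on the three most probable labels of $m_o$. By (16), the third largest entry of $m_o$ is at most $C\mu^k\eta^{-1/2}$. This holds at every vertex $o$.

At each vertex, move all the mass outside the two most probable labels onto the most probable one, and keep $g$. For bounded $g$, each summand of $\Lambda$ is Lipschitz in the $m_y$ at its vertex and its neighbours. So $\Lambda$ changes by at most $C\mu^k\eta^{-1/2}$ per vertex. The new state satisfies (13) by Step 1. On a cover with $n$ vertices and girth greater than $2k+3$, every state therefore satisfies

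$$\frac\Lambda n\le\frac{\max\Lambda_\eta}n\le\eta+C\mu^k\eta^{-1/2}.$$

Any state on any cover lifts to covers of arbitrarily large girth, with the same value of $\Lambda/n$. Letting $k\to\infty$ and then $\eta\to0$ proves (13). ∎

## Appendix C. Supplement for Theorem II.5 (The Boundary Case)

Let $c$ be any budget. An edge on which $\tau$ vanishes identically sends fixed messages. A vertex of degree one sends a message that depends only on its bias. On every cover, these messages can be absorbed into the biases, and the edge or vertex deleted, without changing the number of fixed points. The restriction of $c$ remains a budget.

We may therefore assume that $G$ is connected, has minimum degree at least two, and has no edge on which $\tau$ vanishes identically. If $G$ is a cycle, then $\lambda\le\tau_*<1$ and Theorem II.2 applies. Assume that it is not.

Call $x\to y$ *degenerate* if, for some $p=(a,a')$, we have $c_{xy}(p)=0$ and $\tau_{xy}(p,\cdot)\not\equiv0$. The function $g=d_{xy}(a',\cdot)-d_{xy}(a,\cdot)$ is then non-constant. By (8), every pair $p'$ with $g[p']\ne0$ has $c_{yx}(p')=1$, and hence $c_{yz}(p')=0$ for $z\ne x$. These pairs form a connected graph on $\mathcal L$, so their vectors $\delta_{p'}$ span the sum-zero subspace. This has two consequences.

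- Every $y\to z$ with $z\ne x$ is degenerate, because $J_{yz}$ is a non-zero bilinear form in the vectors $\delta$.
- No second degenerate edge $z\to y$ enters $y$. Its non-constant function would separate one of these pairs $p'$, giving $c_{yz}(p')=1$.

Let $U$ be the set of vertices entered by a degenerate edge. There are exactly $|U|$ degenerate edges, and at least $\sum_{y\in U}(\deg y-1)$ of them start in $U$. So every vertex of $U$ has degree two, and every degenerate edge starts in $U$. Then $U$ contains all neighbours of its vertices. As $G$ is connected and is not a cycle, $U$ is empty.

Consequently $c_{xy}(p)c_{yx}(p')>0$ whenever $\tau_{xy}(p,p')>0$. For $0<\theta<1$, replacing $d$ by $\theta d$ strictly decreases every non-zero $\tau$, so the corresponding inequalities in (8) become strict. For small $\epsilon>0$, the numbers

$$(1-\epsilon)c+\frac{\epsilon}{\Delta+1}$$

then form a strict budget for $\theta d$. By Appendix B and Lemma II.4, the free energy for $\theta d$ is convex on every cover. Letting $\theta\to1$ shows that $F$ is convex, and Lemma II.4 gives uniqueness. ∎
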